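# The optimal speed of multi-unit global extremum seeking

Claude

*Autonomous unpublished manuscript*

**Abstract**

An array of $M$ dynamical plants with a common nonconvex steady-state map is to locate a global minimiser from noise-free measurements. The plants are unknown but satisfy a known exponential fading-memory bound. The map has width at most $w$: at every resolution, its near-optimal inputs fill the volume of at most $w$ cells. For fixed input dimension, large known $w$ and every $M\ge w$, the best exponential rate that a deterministic controller can guarantee is shown to be the settling rate of the plants multiplied by $1-\Theta(\ln w/\ln M)$. A sampled-data scheme with a fixed period attains this order. The converse allows arbitrary probing signals and arbitrarily fast sampling. When $M\ge w^{1+\eta}$ for a fixed $\eta>0$, and the number of digits sought is much larger than $\ln M$ but is $M^{o(1)}$, the optimal time is determined together with its leading constant.

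*Key words:* Extremum seeking, multi-unit systems, global optimisation, sampled-data control, fundamental limits

## 1 Introduction

Extremum seeking optimises the steady-state output of a plant without using a model (Krstić and Wang, 2000). In the sampled-data approach of Teel and Popović (2001), each trial input is held until the transient has nearly died out, and the resulting sample is passed to an optimisation algorithm. This approach was extended to the Piyavskii–Shubert method by Nešić et al. (2013) and to DIRECT by Khong et al. (2013a).

Khong et al. (2013b) placed these global methods in one framework and proposed to accelerate them by probing several plants, or units, at once. Their theorems give practical convergence for a sufficiently long waiting time, while the acceleration is illustrated by simulation. They also point out that parallel trials can be redundant, and leave open how to avoid this for the Piyavskii–Shubert method. The underlying question is how fast an array of $M$ units can be.

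For static maps, the cost of global optimisation is governed by the number of near-optimal cells at each resolution (Munos, 2011; Bachoc et al., 2021). If this number is at most $w$, then $2w$ parallel evaluations complete one level of bisection per round. One might therefore expect $O(w)$ units to find the optimum about as fast as a single unit can settle at it. The obstacle is that a unit transferred to a distant candidate loses the settling it has accumulated.

This paper quantifies that obstacle for deterministic controllers, noise-free outputs and units with a common steady-state map. Let $\rho(M,w)$ be the best guaranteed exponential rate, expressed as a fraction of the settling rate. For fixed input dimension and $w\to\infty$, uniformly in $M\ge w$,

$$(1-o(1))\frac{\ln w}{\ln M}\;\le\;1-\rho(M,w)\;\le\;7\,\frac{\ln w}{\ln M}.$$

Thus $O(w)$ units achieve only a vanishing fraction of the settling rate. A fraction $1-\kappa$ requires $w^{\Theta(1/\kappa)}$ units, and that many suffice for all accuracies at once. In a wide range of finite accuracies, specified in Theorem 17, the optimal time is asymptotically the settling time multiplied by $\ln M/\ln(M/w)$.

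The proofs connect extremum seeking with collective tree exploration (Fraigniaud et al., 2006). In particular, they build on a counting argument of Dereniowski et al. (2015).

Sections 2 and 3 define the plants and controllers. Section 4 converts the problem into a search on a tree, and Section 5 schedules the units. The converse is proved in Section 6, and the main theorems follow in Section 7. Section 8 compares the arguments with earlier work.

## 2 Dynamical systems

Let $\Omega:=[0,1]^m$, let $|\cdot|$ be the maximum norm, and write $a_+:=\max\{a,0\}$. The constants $m$, $\lambda>0$, $L>0$ and $\alpha\in\{1,2\}$ are fixed throughout.

**Definition 1** *A unit is a causal system, with a given initial state, that maps measurable inputs $u:\mathbb R_{\ge0}\to\Omega$ to outputs $y:\mathbb R_{\ge0}\to\mathbb R$. Its steady-state map is $Q(v):=\lim_{t\to\infty}y(t)$ for $u\equiv v$. For any input and any $v\in\Omega$, set*

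$$d_v(t):=\max\Big\{e^{-\lambda t},\ \sup_{0\le s<t}e^{-\lambda(t-s)}|u(s)-v|\Big\}.$$

Note that $G_v(t):=e^{\lambda t}d_v(t)$ is nondecreasing and at least 1.

**Assumption 2** *The $M$ units have the same continuous steady-state map $Q$, with minimum $y^*$, and the following hold.*

(i) *For every unit, every input, every $v\in\Omega$ and every $t\ge0$,*

$$|y(t)-Q(v)|\le L\,d_v(t)^\alpha+\tfrac12\,(Q(v)-y^*). \tag{1}$$

(ii) *$Q$ has width at most $w\in\mathbb N$, meaning that for all $s\in(0,1]$,*

$$\operatorname{vol}\{v\in\Omega: Q(v)-y^*\le 10L(2s)^\alpha\}\le w\,s^m. \tag{2}$$

**Remark 3** The units may have different dynamics. Condition (1) is a fading-memory bound in the spirit of Boyd and Chua (1985). Its last term is a relaxation similar to the weak Lipschitz condition of Bubeck et al. (2011). By (1), a unit held at a minimiser settles at rate at least $\alpha\lambda$, which is called the settling rate.

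Condition (2) places no limit on the number of local minima. For example, suppose that the set $\mathcal C$ of global minimisers has $n$ points and that $Q(v)-y^*\ge a\operatorname{dist}(v,\mathcal C)^\alpha$. Then (2) holds for $w\ge n4^m(10L/a)^{m/\alpha}$.

The next result verifies (1) for exponentially stable plants of the kind studied by Khong et al. (2013b). Here $x(t,x_0,u)$ is the state of a time-invariant system on a Banach space, and $y=h(x)$. The map $h$ equals $Q(v)$ on the attractor $\mathcal A(v)$, and $\|\cdot\|_{\mathcal A(v)}$ denotes the distance to that attractor.

**Proposition 4** *Let the initial state be at bounded distance from the sets $\mathcal A(v)$. Suppose there are constants $K$, $\lambda_0>\lambda$ and, for each $\tau>0$, a constant $c_\tau$, such that for all $x_0,v,u$,*

$$\|x(t,x_0,v)\|_{\mathcal A(v)}\le Ke^{-\lambda_0t}\|x_0\|_{\mathcal A(v)}\qquad(t\ge0),$$

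$$\|x(t,x_0,u)-x(t,x_0,v)\|\le c_\tau\sup_{s<t}|u(s)-v|\qquad(t\le\tau).$$

*If $h$ is Lipschitz, then (1) holds with $\alpha=1$ and some $L$. If $h\ge y^*$ and $\sqrt{h-y^*}$ is Lipschitz, then (1) holds with $\alpha=2$ and some $L$.*

**PROOF.** Choose $\tau$ with $Ke^{-(\lambda_0-\lambda)\tau}\le\frac12$, and let $Z(t):=e^{\lambda t}\|x(t)\|_{\mathcal A(v)}$. For $0\le s\le\tau$,

$$Z(t+s)\le Ke^{-(\lambda_0-\lambda)s}Z(t)+c_\tau e^{\lambda\tau}G_v(t+s).$$

Induction with $s=\tau$ gives $Z\le CG_v$ at multiples of $\tau$. One more application gives the same bound at all times, with a larger $C$. Hence $\|x(t)\|_{\mathcal A(v)}\le Cd_v(t)$, which proves the first claim. The second follows from

$$|a^2-b^2|\le\tfrac12b^2+3(a-b)^2 \tag{3}$$

with $a=\sqrt{y(t)-y^*}$ and $b=\sqrt{Q(v)-y^*}$. □

## 3 Extremum seeking controllers

The class of controllers is deliberately broad, so that the converse is not tied to one architecture.

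**Definition 5** *A controller consists of a period $T>0$ and a deterministic rule. At time $kT$, the rule maps the complete output records of all units on $[0,kT]$ to measurable inputs on $[kT,(k+1)T)$. It also selects an estimate $\hat u(t)\in\Omega$, held for $t\in(kT,(k+1)T]$. The value $\hat u(0)$ is arbitrary. The controller may depend on $m,\lambda,L,\alpha,M,w$, but not otherwise on the units.*

In particular, $y^*$ is unknown, and $T$ may be arbitrarily small.

**Definition 6** *The optimal rate $\rho(M,w)$ is the supremum of the numbers $\rho\ge0$ for which some controller ensures*

$$\sup_{t\ge0}\ e^{\rho\alpha\lambda t}\big(Q(\hat u(t))-y^*\big)<\infty$$

*on every array satisfying Assumption 2. The optimal time $\tau_\varepsilon(M,w)$ is the infimum of the times after which some controller keeps $Q(\hat u(t))-y^*\le\varepsilon$ on every such array.*

## 4 Sampled-data search on a tree

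Assumption 2 is in force in this section and the next. All controllers constructed below use a zero-order hold with period

$$T:=\frac{\ln2}{m\lambda}.$$

Step $k\ge1$ is the interval $[(k-1)T,kT)$, and it ends with the samples $y(kT)$.

### 4.1 Settling as movement

Bisect $\Omega$ repeatedly, cycling through the coordinates. The resulting closed boxes are the nodes of a binary tree with root $\Omega$. A node $\xi$ of depth $|\xi|=j$ has volume $2^{-j}$ and diameter at most $2\cdot2^{-j/m}$. Every node counts as its own ancestor, and lies *below* each of its ancestors. Put

$$\delta_j:=L\,(2\cdot2^{-j/m})^\alpha .$$

In step $k$, each unit occupies a node $\xi_k$ and receives a constant input from that box. Initially $\xi_0=\Omega$. A move is *legal* if $\xi_k$ is the root, or if the parent of $\xi_k$ is an ancestor of $\xi_{k-1}$. In one step a unit can therefore ascend any distance, but descend only one level.

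**Lemma 7** *If all moves of a unit are legal and $|\xi_k|=j$, then*

$$|y(kT)-Q(v)|\le\delta_j+\tfrac12(Q(v)-y^*)\qquad\text{for all }v\in\xi_k. \tag{4}$$

**PROOF.** Legality gives $j\le k$. By induction on $l\le j$, the node $\xi_{k-l}$ lies below the ancestor of $\xi_k$ of depth $j-l$. The contribution of step $k-l$ to $d_v(kT)$ is therefore at most $2^{-l/m}\cdot2\cdot2^{-(j-l)/m}$. Earlier steps, and the term $e^{-\lambda kT}$, contribute at most $2^{-j/m}$. Now apply (1). □

### 4.2 The opening rule

Different units will work at very different depths. A unit can then refine a suboptimal region for a long time before a better value is found elsewhere. The following rule limits this waste.

**Procedure 8** *The root is visited and open at step 0, and one output value is stored as its sample. Units move only to visited nodes or to children of nodes opened at earlier steps. At the end of step $k$:*

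(i) *Store one sample $y_\xi$ for each node first visited in this step.*

(ii) *Let $U_k$ be the minimum of $y_\xi+\delta_{|\xi|}$ over all visited nodes. Take the centre of a minimising node as the estimate $\hat u_k$.*

(iii) *Call a visited node live if $y_\zeta-\delta_{|\zeta|}\le U_k$ for all of its ancestors $\zeta$.*

(iv) *Process the newly visited nodes one at a time. Give $\xi$ the label $\big(|\xi|,\lfloor U_k/\delta_{|\xi|}\rfloor\big)$. Open $\xi$ if it is live and fewer than $w$ nodes with this label have been opened. Otherwise close it. These decisions are permanent.*

Fix a path $\gamma_0,\gamma_1,\dots$ from the root whose boxes all contain one global minimiser. Let $\nu:=35mw$.

**Lemma 9** *For any legal schedule, the following hold.*

(i) *Each $\gamma_j$ is opened when it is first visited. From then on, $U_k\le y^*+2\delta_j$ and $Q(\hat u_k)-y^*\le4\delta_j$.*

(ii) *For $k\ge1$, the root and the children of the nodes opened by step $k$ number at most $\nu k$.*

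**PROOF.** By (4), every visited node satisfies

$$Q(v)-y^*\le2\,(y_\xi+\delta_{|\xi|}-y^*)\qquad(v\in\xi). \tag{5}$$

Hence $U_k\ge y^*$ and $Q(\hat u_k)-y^*\le2(U_k-y^*)$.

(i) By (4), $|y_{\gamma_j}-y^*|\le\delta_j$. This gives the two bounds and shows that $\gamma_j$ is always live once visited.

Let $\gamma_j$ be first visited at step $k$. Let $\xi$ be either $\gamma_j$ or a node already opened with the same label, first visited at step $k'$. Then

$$y_\xi\le U_{k'}+\delta_j<U_k+2\delta_j\le y^*+4\delta_j .$$

By (5), $Q-y^*\le10\delta_j$ on $\xi$. Condition (2) with $s=2^{-j/m}$ allows at most $w$ such boxes, and $\gamma_j$ is one of them. It is therefore opened.

(ii) Let $J_t$ be the greatest depth of a node that is live at step $t$. If $J_t\ge1$, the parent $\zeta$ of a deepest live node was visited by step $t-1$. Since $U_t$ is nonincreasing, $\zeta$ was also live then. Both $U_{t-1}$ and $U_t$ lie within $\delta_{|\zeta|}$ of $y_\zeta$. Thus

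$$J_t\le J_{t-1}+1,\qquad U_{t-1}-U_t\le2\delta_{J_t-1}. \tag{6}$$

For each $j\ge1$, divide $\{t\le k:J_t\ge j\}$ into maximal runs of consecutive steps. By (6), at most one run starts at each step, counting all $j$ together. During a run for depth $j$, the integer $\lfloor U_t/\delta_j\rfloor$ takes at most $2+\sum_t(U_{t-1}-U_t)/\delta_j$ values, where the sum is over the run.

A node of depth $j$ can be opened only during such a run. With $g:=2^{\alpha/m}$, the number of labels of opened nodes is therefore at most

$$2k+\sum_{t=1}^k\sum_{j=1}^{J_t}\frac{2\delta_{J_t-1}}{\delta_j}\le2k+\frac{2g^2}{g-1}\,k\le16mk .$$

The last inequality uses $g^2/(g-1)=g+1+1/(g-1)\le5+m/\ln2\le7m$. At most $1+16mwk$ nodes are open, and $1+2(1+16mwk)\le\nu k$. □

## 5 Multi-unit schedules

### 5.1 Exponential convergence with a fixed array

The main schedule uses a few units, called *workers*, to perform depth-first searches. The remaining units are positioned so that they can take over parts of these searches. Fix an integer $W\ge2$ with $2W^2<M$.

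The schedule maintains a set of *anchors*, none below another. Each anchor has one worker. The worker searches the nodes below the anchor in depth-first preorder, left child first, treating closed nodes as leaves. Passing to the next node in this order is always a legal move.

Let $S_k$ be the set of ancestors of the anchors after step $k$. Let $N_k(\xi)$ be the number of anchors below $\xi$. Each $\xi\in S_k$ also has a real *quota* $\mu_k(\xi)$. Initially the root is the only anchor, and $\mu_0(\Omega)=M$. A node has age 1 at the step when it enters $S_k$, and its age increases by one per step.

**Procedure 10** *Step $k+1$ is as follows.*

(i) *Delete each anchor whose search is finished, and release its worker.*

(ii) *If $N_k(\Omega)\le W/2$, advance each remaining anchor $\xi$ with $\mu_k(\xi)\ge2$. If its worker's next node is below the right child, replace $\xi$ by that child, which keeps the worker. Otherwise replace $\xi$ by both children. The left child keeps the worker, and the right child receives a new worker whose next node is that child.*

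(iii) *For $c\in S_{k+1}$ with parent $\xi$, put $f_{k+1}(c):=N_{k+1}(c)/N_{k+1}(\xi)$. If the sibling of $c$ is not in $S_{k+1}$, put $\pi_{k+1}(c):=1$. Otherwise let $a$ be the age of $c$, and let $\pi_{k+1}(c)$ be the mean of $f_t(c)$ over the steps at which its age lies in $(a/2,a]$.*

(iv) *Put $\mu_{k+1}(\Omega):=M$. From the root downwards, put*

$$\mu_{k+1}(c):=N_{k+1}(c)+\pi_{k+1}(c)\big(\min\{\mu_k(\xi),\mu_{k+1}(\xi)\}-N_{k+1}(\xi)\big). \tag{7}$$

(v) *Move each worker to its next node, and move the other units as in the proof of Lemma 11. A worker receives the centre of its box as input. Every other unit receives the input of some worker located below its own node.*

There are never more than $W$ anchors. One of them always lies on $\gamma$, because a search below a node of $\gamma$ never finishes. Each worker visits a new node at every step, so Lemma 9(ii) gives

$$\sum_{t=0}^kN_t(\Omega)\le\nu k\qquad(k\ge1). \tag{8}$$

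Siblings that both belong to $S_k$ entered it together. Their shares $\pi_k$ therefore add up to 1, and each share is at least $1/W$. Summing (7) over the children of $\xi$ in $S_{k+1}$ gives

$$\sum_c\mu_{k+1}(c)=\min\{\mu_k(\xi),\mu_{k+1}(\xi)\}. \tag{9}$$

**Lemma 11** *Procedure 10 can be carried out with legal moves.*

**PROOF.** First, $\mu_k\ge N_k$ on $S_k$. Suppose that this holds at step $k$. By (9), $\mu_k(\xi)$ is at least the sum of the quotas of the anchors below $\xi$. Each of these quotas is at least 1, and is at least 2 if the anchor advances. Hence $\mu_k(\xi)\ge N_{k+1}(\xi)$. Equation (7) then gives $\mu_{k+1}\ge N_{k+1}$ from the root downwards.

Next, we construct sets $\mathcal B_k(\xi)$ of $\lfloor\mu_k(\xi)\rfloor$ units, for $\xi\in S_k$, with three properties:

- the sets of the children of $\xi$ are disjoint subsets of $\mathcal B_k(\xi)$;
- the set of an anchor contains its worker;
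- all members of $\mathcal B_k(\xi)$ are located below $\xi$.

The set of the root is always the whole array. Suppose that the sets are given at step $k$. When an anchor $\xi$ needs a new worker, take a second member of $\mathcal B_k(\xi)$. Its move to the right child of $\xi$ is legal.

Now work upwards through $S_{k+1}$, assigning a *core* to each node. The core of an anchor consists of its worker. At any other node $\xi$, the cores of the children $c$ are, inductively, disjoint subsets of $\mathcal B_k(\xi)$ of sizes at most $\lfloor\mu_{k+1}(c)\rfloor$. By (9), they can be enlarged to disjoint sets $\mathcal B_{k+1}(c)\subset\mathcal B_k(\xi)$ of exactly those sizes. Let their union be the core of $\xi$. It lies in $\mathcal B_k(\xi)$ and, again by (9), has at most $\lfloor\mu_{k+1}(\xi)\rfloor$ members. This completes the construction.

Move each non-worker to the deepest node $c$ whose new set contains it. Unless $c$ is the root, this unit belonged to the old set of the parent of $c$. Its move is therefore legal. □

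The next theorem is the main achievability result. Its condition on $M$ involves neither the accuracy nor the running time.

**Theorem 12** *Under Assumption 2, let $W\ge2$ be an integer with $2W^2<M$, and suppose that*

$$\kappa:=\frac{2\nu}{W}+\frac{4\ln\nu}{\ln(M/(2W^2))}<1.$$

*Then Procedures 8 and 10 give, for all $k\ge1$,*

$$Q(\hat u_k)-y^*\le16L\,e^{-(1-\kappa)\alpha\lambda kT}. \tag{10}$$

*Moreover, the input $u^i_k$ of every unit $i$ satisfies $Q(u^i_k)-y^*=O(e^{-(1-\kappa)^2\alpha\lambda kT})$. In particular, all inputs converge to the set of global minimisers.*

**PROOF.** We show that every anchor at step $k$ has depth at least $(1-\kappa)k$. Fix such an anchor, and let $c_0,c_1,\dots$ be its ancestors in order of depth. At each step $s\le k$, exactly one of them is an anchor; let $j_s$ be its depth.

Call $s<k$ *crowded* if $N_s(\Omega)>W/2$, and *starved* if $\mu_s(c_{j_s})<2$. In these cases $j_{s+1}=j_s$, and otherwise $j_{s+1}=j_s+1$. By (8), at most $2\nu k/W$ steps are crowded. It remains to count the starved steps.

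For $c\in S_s$ with parent $\xi$,

$$\mu_s(c)+W^2\ge\pi_s(c)\big(\min\{\mu_{s-1}(\xi),\mu_s(\xi)\}+W^2\big).$$

This is an equality if the sibling of $c$ is absent. Otherwise it follows from (7), because $N_s(\xi)\le W\le(1-\pi_s(c))W^2$. Induction on $j$ now gives, for $j\le j_s$,

$$\mu_s(c_j)+W^2\ge M\prod_{i=1}^j\ \min_{s-j+i\le t\le s}\pi_t(c_i). \tag{11}$$

All factors are defined, since the depth of the anchor increases by at most one per step.

Let $e_i(a):=-\ln f_t(c_i)\ge0$, where $t\le k$ is the step at which $c_i$ has age $a$. Put $e_i(a):=0$ for later ages, and define

$$F_i(a):=\sum_{a'>a/2}\frac{2e_i(a')}{a'}.$$

At age $a''$, the averaging window in Procedure 10(iii) contains at least $a''/2$ steps. Jensen's inequality therefore gives $-\ln\pi_t(c_i)\le F_i(a)$ whenever $c_i$ has age $a''\ge a$ at a step $t\le k$. Each $a'$ occurs in $F_i(a)$ for fewer than $2a'$ values of $a$, so

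$$\sum_{a\ge1}F_i(a)\le4\sum_{a\ge1}e_i(a). \tag{12}$$

Let $a_{s,i}$ be the age of $c_i$ at step $s-j_s+i$. If $s$ is starved, then $\mu_s(c_{j_s})+W^2<2W^2$, and (11) implies

$$\sum_{i=1}^{j_s}F_i(a_{s,i})\ge\ln\frac{M}{2W^2}. \tag{13}$$

The lag $s-j_s$ is nondecreasing, and it increases after each starved step. Hence different starved steps use different ages $a_{s,i}$ for each $i$. Let $X$ be the number of starved steps. Summing (13) and using (12),

$$X\ln\frac M{2W^2}\le4\sum_{t=1}^k\sum_{i=1}^{j_t}\ln\frac{N_t(c_{i-1})}{N_t(c_i)}=4\sum_{t=1}^k\ln N_t(\Omega)\le4k\ln\nu .$$

The last inequality follows from (8) and concavity. This proves the depth bound. Applying it to the anchor on $\gamma$, and using Lemma 9(i), gives (10).

Finally, each input in step $k$ lies in the box of a worker. The parent $\xi$ of that box has depth $j\ge(1-\kappa)k-1$, and was live when it was opened, at some step $t\ge j$. By (5), on $\xi$,

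$$Q-y^*\le2(U_t-y^*)+4\delta_j\le8\,\delta_{\lceil(1-\kappa)j\rceil}.$$

This is the stated rate for the inputs. Their convergence follows from continuity of $Q$ and compactness of $\Omega$. □

### 5.2 Two further schedules

Lemma 9 also makes two existing exploration methods applicable. Part (i) below adapts the wave method of Dereniowski et al. (2015).

Part (ii) uses Theorem 1.2 of Cosson and Massoulié (2026), which concerns $M\ge2$ communicating agents that start at the root of an unknown finite tree. Each agent traverses one edge per round, and the children of a node are revealed when it is visited. The theorem provides a deterministic algorithm that explores every tree with $n$ nodes and depth $D$ within $2n/M+C_0D\ln^2M$ rounds, where $C_0$ is an absolute constant.

**Proposition 13** *Under Assumption 2, the following hold.*

(i) *For each $1\le k<M$, there is a legal schedule that visits, within $k$ steps, a node $\gamma_j$ with*

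$$j\ge k\Big(1-\frac{\ln(\nu k)}{\ln(M/k)}\Big).$$

(ii) *If $M\ge140mw$, then $\rho(M,w)\ge c_0/\ln^2M$ for an absolute constant $c_0>0$.*

**PROOF.** (i) Let $P_t(\xi)$ count the unvisited children of open nodes that lie below $\xi$ at the start of step $t$. Form $k$ waves of $\lfloor M/k\rfloor$ units, indexed by $l=0,\dots,k-1$. Wave $l$ waits at the root through step $l$, and has mass $M/k$ there.

At step $l+i$, its mass at a node $c$ of depth $i$ is its previous mass at the parent $\xi$, multiplied by $P_{l+i}(c)/P_{l+i}(\xi)$. Here $0/0:=0$. The number of its units sent to $c$ is the integer part of this mass. Enough units are present at $\xi$, because the integer part is superadditive. Surplus units return to the root.

Let $j_t$ be the depth reached on $\gamma$ after step $t$. Call $t$ a stall if $j_t=j_{t-1}$. At a stall, wave $l=t-1-j_{t-1}$ has mass less than 1 at $\gamma_{j_{t-1}+1}$. Hence

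$$\sum_{i=1}^{j_{t-1}+1}\ln\frac{P_{l+i}(\gamma_{i-1})}{P_{l+i}(\gamma_i)}>\ln\frac Mk .$$

Different stalls use different waves, and hence different pairs $(s,i)$ with $s=l+i$. Each such pair satisfies $i\le j_{s-1}+1$. For fixed $s$, the nonnegative terms with $i\le j_{s-1}+1$ telescope to $\ln P_s(\Omega)\le\ln(\nu k)$. There are therefore at most $k\ln(\nu k)/\ln(M/k)$ stalls.

(ii) Moves along edges are legal. Run the cited algorithm with Procedure 8, but close all nodes of depth $D$. The proof of Lemma 9 is unaffected, except that $\gamma_D$ is not opened.

Let $k=\lceil2C_0D\ln^2M\rceil$. The first $k$ steps coincide with a run on the finite tree counted in Lemma 9(ii). Since $2\nu k/M\le k/2$, that tree is completely explored by step $k$. Thus $\gamma_D$ is visited, and the error is at most $4\delta_D$.

Restart from the root for $D=1,2,4,\dots$, keeping the estimate from the last completed run. After $k$ steps in total, with $k$ large, a run with $D\ge c_0k/\ln^2M$ has been completed. □

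## 6 A limit on all controllers

This section constructs finite-dimensional plants on which no input signal can do much better than the legal moves of Section 4.

### 6.1 The plants

Each unit has state $(z,r)\in\Omega\times\mathbb R_{\ge0}$ and globally Lipschitz dynamics

$$\dot z=2\lambda(u-z),\qquad \dot r=-\lambda r+2\lambda\,(|u-z|-r)_+ . \tag{14}$$

Initially $z$ is the centre of $\Omega$, and $r=1$. Write $D_v(t):=\max\{|z(t)-v|,\,r(t)\}$.

**Lemma 14** *For every input, every $v\in\Omega$ and $0\le s\le t$,*

$$D_v(t)\le3d_v(t),\qquad D_v(s)\le3e^{\lambda(t-s)}D_v(t). \tag{15}$$

**PROOF.** Variation of constants gives

$$|z(t)-v|\le e^{-2\lambda t}+2(1-e^{-\lambda t})d_v(t)\le2d_v(t).$$

Hence $e^{\lambda s}|u(s)-z(s)|\le3G_v(t)$ for $s<t$. The function $e^{\lambda s}r(s)$ starts at 1, and increases only when it is below $e^{\lambda s}|u(s)-z(s)|$. It is therefore at most $3G_v(t)$ on $[0,t]$. This proves the first inequality.

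The same function is nondecreasing, so $r(s)\le e^{\lambda(t-s)}r(t)$. Moreover, (14) gives $|\dot z|\le3\lambda r+\dot r$. Integration yields $|z(t)-z(s)|\le(3e^{\lambda(t-s)}-2)\,r(t)$, and the second inequality follows. □

The output is built from a new tree. Fix an integer $B\ge2$ and a number $\Lambda>4B$, and put

$$b:=B^m,\qquad R_n:=\tfrac12\Lambda^{-n},\qquad \sigma_{n+1}:=R_n/B,\qquad \theta:=\lambda^{-1}\ln\frac{\Lambda}{4B}.$$

Then $R_n<\sigma_n/4$ for $n\ge1$.

Assign a centre $z_\xi$ to each node of the infinite $b$-ary tree. The centre of the root is that of $\Omega$. If $\xi$ is in generation $n$, tile the cube of radius $R_n$ about $z_\xi$ by $b$ cubes of radius $\sigma_{n+1}$. Their centres are assigned to the children of $\xi$, and their interiors are called the *cells* of these children.

A *design* $\mathcal T$ is a rooted subtree in which each node is either open, with all $b$ children present, or closed, with none. For a node $c$ in generation $n\ge1$, define

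$$g_c(z,r):=\big(\sigma_n-\max\{|z-z_c|,\,r,\,R_n\}\big)_+ .$$

The output associated with $\mathcal T$ is

$$y=\frac L{27}H(z,r)^\alpha,\qquad H:=\sum_{n\ge1}\Big(\sigma_n-R_n-\sum_{c\in\mathcal T\text{ in generation }n}g_c\Big). \tag{16}$$

At any point, at most one $g_c$ per generation is nonzero. Each bracket in (16) therefore lies in $[0,\sigma_n]$. The function $g_c$ varies only on the shell $R_n\le\max\{|z-z_c|,r\}\le\sigma_n$, and these shells have disjoint interiors. Thus every partial sum is piecewise linear and 1-Lipschitz in the maximum norm, and their uniform limit $H$ is 1-Lipschitz. The $n$th bracket also shows that

$$H(v,0)\ge\begin{cases}|v-z_c|-R_n,&\text{if $v$ is in the cell of some $c\in\mathcal T$ in generation $n$},\\ \sigma_n/2,&\text{if there is no such $c$.}\end{cases} \tag{17}$$

Suppose now that $\mathcal T$ has an infinite path and at most $b^q$ nodes in each generation. We check Assumption 2. The steady-state map is $Q(v)=\frac L{27}H(v,0)^\alpha$. It vanishes at the limit of the centres along the infinite path, so $y^*=0$. Condition (1) follows from (15), using (3) when $\alpha=2$.

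The set in (2) is contained in $\{v:H(v,0)\le\ell\}$, where $\ell=540s$. Let $n\ge1$ be the largest index with $\ell<\sigma_n/2$, so that $R_n\le2B\ell$. By (17), the set is covered by $b^q$ cubes of radius $3B\ell$. If no such index exists, then $4B\ell\ge1$, and one such cube covers $\Omega$. In either case, Assumption 2 holds provided that

$$w\ge3240^m\,b^{q+1}. \tag{18}$$

### 6.2 The choice of design

Let $\xi$ be in generation $n\ge1$. A unit *probes* $\xi$ at time $t$ if $D_{z_\xi}(t)\le R_n$, and it is *inside* $\xi$ if $D_{z_\xi}(t)<\sigma_n$. A unit is inside at most one node of each generation. Being inside a node implies probing all of its proper ancestors other than the root. Since the root will always be open, the output of a unit at a given state depends only on which of the nodes it probes are open.

Suppose that a unit probes $\xi$ at time $t$, and let $c$ be the ancestor of $\xi$ in generation $i\ge1$. Then

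$$\text{the unit is inside }c\text{ throughout }[\,t-(n-i+1)\theta,\ t\,]. \tag{19}$$

Indeed, for $s\ge0$ in this interval, (15) gives

$$D_{z_c}(s)\le R_i+3\Big(\frac\Lambda{4B}\Big)^{n-i+1}R_n\le R_i+\tfrac34\sigma_i<\sigma_i .$$

The interval cannot contain 0, because $r(0)=1$. Two consequences of (19) will be used. The unit probes $c$ at time $t-(n-i)\theta$. Also, its probes of distinct nodes in one generation are more than $\theta$ apart.

**Theorem 15** *Let $p,q\ge1$ be integers such that $b\ge4q$, (18) holds, and*

$$30q^2(4q)^pM\le b^{p+q}. \tag{20}$$

*For every controller, there is an array of $M$ identical units (14), (16) that satisfies Assumption 2 and for which*

$$Q\big(\hat u(k(p+q)\theta)\big)-y^*\ge\frac L{27}\big(4B\Lambda^{q+kp}\big)^{-\alpha}\qquad\text{for all }k\ge1. \tag{21}$$

*Consequently $\rho(M,w)\le p/(p+q)$.*

**PROOF.** *Construction.* Let $t_q:=0$. For $n>q$, put $t_n:=t_{n-1}+(q+1)\theta$ if $p$ divides $n-q$, and $t_n:=t_{n-1}+\theta$ otherwise. Then $t_{q+kp}=k(p+q)\theta$.

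We construct $\mathcal T$ together with a path $\gamma_0,\gamma_1,\dots$ from the root. All nodes in generations below $q$ are open. The status of generation $n$ is fixed at stage $n=q,q+1,\dots$, as follows.

Run the controller up to time $t_n$ on the provisional design in which generation $n$ is entirely closed. Call a generation-$n$ node of this design a *hole* if it is probed before $t_n$. Choose a child $\gamma_{n-q+1}$ of $\gamma_{n-q}$ by the rule given below. Then open exactly those generation-$n$ nodes of the design that lie below $\gamma_{n-q+1}$ and are not holes.

The provisional and final designs differ only in the status of nodes that this run does not probe before $t_n$. By induction over the controller's sampling periods, they produce the same outputs on $[0,t_n)$. They therefore produce the same states and estimate at $t_n$. All statements below thus apply to the run on the final design.

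Generation $n\ge q$ of $\mathcal T$ lies below $\gamma_{n-q}$, so it has at most $b^q$ nodes. If $t_n=t_{n-1}+\theta$, generation $n$ has no holes. Otherwise, by (19), an open node in generation $n-1$ would have been probed before $t_{n-1}$. Holes therefore occur only in generations $q+kp$ with $k\ge1$.

*The selection rule.* Put $\beta:=(1+1/q)^2$. For a node $c$, let

$$\Phi_n(c):=\sum_\xi(\beta/b)^{\operatorname{gen}(\xi)-\operatorname{gen}(c)},$$

where the sum is over the holes below $c$ in generations at most $n$. We maintain

$$\Phi_n(\gamma_{n-q})\le\tfrac12, \tag{22}$$

which is trivial for $n=q$. We also maintain a set of units called the *cohort*. It is reset to the whole array at the start of each stage $q+kp$, $k\ge0$.

By (22), $\gamma_{n-q}$ is not a hole, and the mean of $\Phi_n$ over its children is at most $1/(2\beta)$. By Markov's inequality, at least $b/(q+1)$ children satisfy

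$$\Phi_n(c)\le\frac q{2(q+1)}. \tag{23}$$

Discard the child, if any, whose cell contains $\hat u(t_n)$. At least $b/(4q)$ children satisfying (23) remain. Among them, choose as $\gamma_{n-q+1}$ one with the fewest cohort members inside it at time $t_n$. Keep only these members in the cohort. Its size is thereby multiplied by at most $4q/b$.

*Counting holes.* Let $n_0=q+kp$. Suppose that a unit probes a node of $\mathcal T$ in generation $n_0+p$ at a time $t<t_{n_0+p}$. At time $t-p\theta$, it probes the ancestor in generation $n_0$, which is open. Hence

$$t_{n_0}+p\theta\le t<t_{n_0}+(p+q)\theta. \tag{24}$$

For $0\le i<p$, (19) places the unit inside $\gamma_{n_0+i-q+1}$ throughout $[t-(p+q-i)\theta,\,t]$. By (24), this interval contains $t_{n_0+i}=t_{n_0}+i\theta$. The unit has therefore survived all $p$ reductions of the cohort.

There are at most $M(4q/b)^p$ such units. Each probes at most $q$ nodes of that generation in the window (24). By (20), the new holes add at most

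$$qM\Big(\frac{4q}b\Big)^p\Big(\frac\beta b\Big)^q\le\frac{e^2}{30q}\le\frac1{2(q+1)}$$

to the potential of $\gamma_{n_0+p-q}$. Together with (23), this establishes (22) at stage $n_0+p$. At all other stages, (23) alone suffices.

*Conclusion.* No $\gamma_j$ is a hole, so by induction every $\gamma_j$ is an open node of $\mathcal T$. The design thus has an infinite path, and Assumption 2 holds by (18).

The estimate $\hat u(t_n)$ lies outside the cell of $\gamma_{n-q+1}$. That cell contains the cells of all nodes of $\mathcal T$ in generation $n+1$. By (17),

$$H(\hat u(t_n),0)\ge\sigma_{n+1}/2=(4B\Lambda^n)^{-1},$$

which gives (21). Hence $\rho(M,w)\le p\ln\Lambda/((p+q)\lambda\theta)$. The hypotheses do not involve $\Lambda$, and letting $\Lambda\to\infty$ completes the proof. □

## 7 Optimal rate and optimal time

The preceding bounds can now be combined. Implicit constants may depend on the fixed parameters of Section 2.

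**Theorem 16** *For arrays satisfying Assumption 2 and the controllers of Definition 5, the following hold as $w\to\infty$.*

(i) *Uniformly in $M\ge w$,*

$$(1-o(1))\frac{\ln w}{\ln M}\le1-\rho(M,w)\le7\,\frac{\ln w}{\ln M}.$$

(ii) *There are constants $c_1,c_2>0$ such that, for $140mw\le M\le w\ln w$,*

$$\frac{c_1}{\ln^2w}\le\rho(M,w)\le c_2\,\frac{\ln\ln w}{\ln w}.$$

**PROOF.** The upper bound in (i) is trivial if $M\le w^7$. Otherwise apply Theorem 12 with $W=\lceil\nu\ln M\rceil$. Then $\ln(2W^2)\le(\frac27+o(1))\ln M$, so

$$\kappa\le\Big(\frac{28}5+o(1)\Big)\frac{\ln w}{\ln M}.$$

The lower bound in (ii) follows from Proposition 13(ii).

For the other two bounds, take $b=B^m\ge\ln^2w$ with $\ln b=o(\ln w)$. Let $q$ be the largest integer satisfying (18), and let $p$ be the least positive integer satisfying (20). For large $w$ we have $b>4q$ and $b^q>w/(3240^mb^2)$. It follows that

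$$q\ln b=(1-o(1))\ln w,\qquad p\le1+\frac{\ln(M/w)+O(\ln b)}{\ln(b/(4q))}. \tag{25}$$

For (i), choose $B$ so that $\ln b\sim\sqrt{\ln w}$. Then $\ln(b/(4q))\sim\ln b$, and

$$\frac pq\le(1+o(1))\frac{\ln(M/w)}{\ln w}+o(1). \tag{26}$$

Theorem 15 gives $1-\rho\ge q/(p+q)\ge(1-o(1))\ln w/\ln M$.

For (ii), choose $B=\lceil(\ln w)^{2/m}\rceil$. Then (25) gives $p=O(1)$ and $q\sim\ln w/(2\ln\ln w)$, and Theorem 15 gives $\rho\le p/q$. □

Put $E:=\alpha^{-1}\ln(L/\varepsilon)$. By (1), a unit that is given a minimiser in advance reaches accuracy $\varepsilon$ within time $E/\lambda$. The next theorem gives the exact factor by which the search lengthens this time.

**Theorem 17** *Fix $\eta>0$. In the setting of Theorem 16, let $w\to\infty$, with*

$$M\ge w^{1+\eta},\qquad \frac{E}{\ln M}\to\infty,\qquad \frac{\ln E}{\ln M}\to0 .$$

*Then*

$$\tau_\varepsilon(M,w)=(1+o(1))\,\frac E\lambda\cdot\frac{\ln M}{\ln(M/w)} .$$

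**PROOF.** By Lemma 9(i), visiting $\gamma_j$ with $\lambda jT\ge E+\ln16$ gives error at most $\varepsilon$. The estimate can then be frozen. The ratio $\ln(M/w)/\ln M$ is at least $\eta/(1+\eta)$. For $k=O(E)$, we therefore have

$$1-\frac{\ln(\nu k)}{\ln(M/k)}=(1+o(1))\frac{\ln(M/w)}{\ln M}.$$

Proposition 13(i) now gives the upper bound.

For the lower bound, use the parameters leading to (26). They satisfy

$$\frac{p+q}p\ge(1-o(1))\frac{\ln M}{\ln(M/w)},\qquad (p+q)\ln b=O(\ln M).$$

Choose $\ln\Lambda:=\sqrt{E/\ln M}\,\ln b$. Then $\lambda\theta\sim\ln\Lambda$ and $(p+q)\ln\Lambda=o(E)$. Let $k$ be the largest integer with

$$(q+kp)\ln\Lambda+\ln(108B)<E .$$

Then $kp\ln\Lambda\sim E$, and the right-hand side of (21) exceeds $\varepsilon$. Hence

$$\tau_\varepsilon\ge k(p+q)\theta=(1-o(1))\,\frac E\lambda\cdot\frac{p+q}p .$$

This matches the upper bound. □

**Remark 18** Theorem 16(ii) bears on the redundancy question in Remark 35 of Khong et al. (2013b). On the static map, a level-by-level search needs $O(w)$ evaluations per digit of accuracy. Now take $M=140mw$ dynamical units and a sampling period of order $1/\lambda$. In the worst case, every controller uses $\Omega(w\ln w/\ln\ln w)$ unit-periods per digit. This holds already for $m=1$, so it applies to every deterministic parallel version of the Piyavskii–Shubert method.

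## 8 Relation to collective tree exploration

Dereniowski et al. (2015) explore a tree with $n$ nodes and depth $D$ in $(c/(c-1)+o(1))D$ rounds, using $Dn^c$ agents with $c>1$. Proportional splitting and the telescoping of logarithms along waves are their ideas. Their team grows with $D$, so the method gives no exponential rate for a fixed array. Theorem 12 removes this dependence in the present model, where ascent is free, by averaging the proportions over the age of each node and reusing units.

The handover of depth-first searches follows work stealing (Blumofe and Leiserson, 1999) and tree mining (Cosson, 2024). The recent bound of Cosson and Massoulié (2026) is valid at all depths, but carries a factor $\ln^2M$. It supplies the lower bound in Theorem 16(ii), but does not give a rate close to the settling rate.

Adversaries that extend the least populated branches were used by Dynia et al. (2007) and Disser et al. (2020), and the logarithmic ratio in Theorem 16(ii) is the counterpart of theirs. For $Dn^c$ agents, the latter prove a lower bound of $D/(5(c-1))$ rounds. The overlapping selections and the potential $\Phi_n$ in Theorem 15 yield the exact factor $c/(c-1)$ for extremum seeking, with $c=\ln M/\ln w$. Lemma 14 is what extends the argument to arbitrary continuous-time inputs.

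In these exploration problems the tree is fixed in advance. In optimisation, it depends on the best value found so far, a difficulty studied for one searcher by Karp et al. (1986). Lemma 9 handles this dependence here.

## 9 Conclusions

Under Assumption 2, for large $w$ and $M\ge w$, deterministic global extremum seeking loses a fraction $\Theta(\ln w/\ln M)$ of the settling rate. A sampled-data scheme with a fixed period attains this order, so more elaborate probing signals cannot improve it. In the range of Theorem 17, sampled-data control is also optimal in the leading constant.

The results are asymptotic, and Theorem 12 requires very large arrays. The constant in Theorem 16(i) is determined only between 1 and 7, and the bounds in Theorem 16(ii) do not match. The case $M<w$, randomised controllers, measurement noise and unequal steady-state maps are not treated.
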